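# GENERIC STRICT EFFICIENCY AND HÖLDER STABILITY IN NONCONVEX SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how common strict efficient solutions are in set optimization with the set approach. The feasible set is a compact subset of $\mathbb R^n$, and the objective map $F$ has compact values in a normed space ordered by a solid cone. We perturb $F$ by a polynomial multiple of an interior point of the cone. Neither convexity nor differentiability is assumed.

For the $l$-type less order and semicontinuous $F$, almost every quadratic perturbation makes the strict minimizers of order two dense in the set of weak minimizers. This set then satisfies an error bound and is Hölder stable with every exponent below $1/(n+2)$. For Lipschitz $F$ and either the $l$-type less or the possibly less order, almost every perturbation of degree $n+1$ makes all local weak minimizers strict. In this case we also find the critical exponent for the size of sublevel sets. The degrees $2$ and $n+1$ and both critical exponents are optimal.

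**Key words:** Set optimization, strict efficient solution, genericity, error bound, Hölder stability

**Mathematics Subject Classification (2020):** 49J53, 90C29, 90C31

## 1. Introduction

Consider the set optimization problem (SOP)
$$\mathrm{Min}_{x\in\Omega}F(x),$$
where $\Omega\subset\mathbb R^n$ is compact and the values of $F$ are compact subsets of a normed space ordered by a solid cone $K$. Following Kuroiwa [14], we compare these values as whole sets.

A solution is strict when the objective deteriorates at a definite rate as one moves away from it. This notion goes back to Auslender [2]. It was carried over to vector problems in [3, 13], to the vector approach to (SOP) in [8], and to the set approach by Michalak and Studniarski [17] and Ha [10]. Ha defines strict minimizers for the $l$-type less order $\preceq_l$ and the possibly less order $\preceq_p$, and gives conditions for recognizing them. One motivation is that numerical methods can be expected to find such points. This leads to a basic question: does a typical problem have strict solutions, and how much of its solution set do they represent?

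For a lower semicontinuous scalar function on a compact set, almost every linear perturbation produces a strict minimizer of order two; see Lemma 3.1, and [6] for finer semialgebraic results. For vector problems, there is a generic theory of smooth objectives based on singularity theory, see [15] and its references. There are also Baire category results on stability and well-posedness [19, 20], which give no rates. In set optimization, stability of solution sets is usually derived from generalized convexity, as in [11]. We know of no published quantitative genericity theorem for the set approach.

We answer the question for the perturbations
$$F_P(x):=F(x)+P(x)e,$$
where $e\in\operatorname{int}K$ is fixed and $P$ is a polynomial of degree at most $d$. There are two thresholds.

- **Degree two** (Theorem 3.1). Let the order be $\preceq_l$, let $F$ be semicontinuous, and let $d\ge2$. For almost every $P$, the strict minimizers of order two are dense in the set of weak minimizers. Moreover, an error $\varepsilon$ in the data moves the whole solution set by $O(\varepsilon^{1/s})$, for every $s>n+2$. This is a nonconvex and quantitative relative of the density theorem of Arrow, Barankin and Blackwell [1].
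- **Degree $n+1$** (Theorem 4.1). Let the order be $\preceq_l$ or $\preceq_p$, let $F$ be Lipschitz, and let $d\ge n+1$. For almost every $P$, every local weak minimizer is strict. The $\varepsilon$-sublevel set at any weak minimizer is covered by $k=\min\{d,2n\}$ balls of radius $O(\varepsilon^{1/s})$, for every $s>\frac{k(k+1)}{2(k-n)}$.

These numbers do not depend on the image space, and we show that none of them can be lowered. For Lipschitz data, the growth function at an individual minimizer cannot be prescribed. For semialgebraic data and $d\ge n+1$, it can generically be taken to be $t^{n+1}$ (Theorem 4.2).

Our estimates for near ties are in the spirit of the isolation lemma [18] and of winner gaps in smoothed analysis [4]. The combination of finite nets with the Borel–Cantelli lemma is familiar from embedding theorems [12].

Section 2 collects definitions. Sections 3 and 4 treat the two thresholds, Section 5 proves that the exponents are sharp, and Section 6 lists what remains open.

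## 2. Preliminaries

2.1. **Notations.** Throughout, $Y\neq\{0\}$ is a real normed space with closed unit ball $\mathbb B$, $K\subset Y$ is a pointed closed convex cone, and $e\in\operatorname{int}K$. The set $\Omega\subset\mathbb R^n$ is nonempty and compact. All set-valued maps have nonempty compact values.

Let $\mathcal P_d$ be the Euclidean space of real polynomials on $\mathbb R^n$ of degree at most $d$. "Measure" means outer Lebesgue measure. The letter $C$ denotes constants that may change from line to line. For $0<\rho\le1$, the set $\Omega$ contains a $\rho$-net with at most $C\rho^{-n}$ points. We put $\inf\emptyset=+\infty$.

2.2. **Set order relations and scalarization.** For nonempty $A,B\subset Y$, write
$$A\preceq_lB:\Longleftrightarrow B\subseteq A+K,\qquad A\preceq_pB:\Longleftrightarrow (A-B)\cap(-K)\ne\emptyset .$$
Replacing $K$ by $\operatorname{int}K$ gives $\prec_l$ and $\prec_p$. From now on, $r\in\{l,p\}$.

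The Gerstewitz function $\theta(y):=\inf\{t: y\in te-K\}$ is Lipschitz, sublinear and $K$-monotone, and $\theta(y+te)=\theta(y)+t$. For compact sets, the signed half-distances of [9, 10] are
$$h^l(A,B):=\max_{b\in B}\min_{a\in A}\theta(a-b),\qquad h^p(A,B):=\min_{b\in B}\min_{a\in A}\theta(a-b).$$
They satisfy $h^r(A,A)\le0$ and
$$A\preceq_rB+\varepsilon e\iff h^r(A,B)\le\varepsilon,\qquad A\prec_rB\iff h^r(A,B)<0 .$$
Subadditivity of $\theta$ gives
$$h^l(A_1,A_3)\le h^l(A_1,A_2)+h^l(A_2,A_3),\tag{1}$$
and hence $h^l(A,A)=0$. With $r$ understood, we put
$$H(z,x):=h^r(F(x),F(z)).$$
The corresponding function for $F_P$ is
$$H_P(z,x)=H(z,x)+P(x)-P(z).$$

2.3. **Concepts of solutions.** A function $\phi:\mathbb R_+\to\mathbb R_+$ is *admissible* if it is nondecreasing and vanishes exactly at $0$.

**Definition 2.1.** Let $\bar x\in\Omega$ and $\varepsilon\ge0$.

(i) We write $\bar x\in W_\varepsilon(F)$ if $H(\bar x,x)\ge-\varepsilon$ for all $x\in\Omega$. The points of $W(F):=W_0(F)$ are the *weak minimizers*: no $x\in\Omega$ satisfies $F(x)\prec_rF(\bar x)$. For a *local* weak minimizer, only $x$ near $\bar x$ are considered.

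(ii) For $r=l$, the point $\bar x$ is *efficient*, written $\bar x\in E(F)$, if $F(x)\preceq_lF(\bar x)$ implies $F(\bar x)\preceq_lF(x)$.

(iii) [10, Definition 4.5] The point $\bar x$ is a *$(\preceq_r,\phi)$-strict local minimizer* if, for some $\alpha>0$ and all $x\in\Omega\setminus\{\bar x\}$ near $\bar x$,
$$F(x)+\alpha\phi(\|x-\bar x\|)\mathbb B\not\preceq_rF(\bar x).$$
It is a *global* one if this holds for all $x\in\Omega\setminus\{\bar x\}$. When $\phi(t)=t^s$, we speak of *order $s$*. The set of $(\preceq_l,t^2)$-strict global minimizers is denoted by $S(F)$.

We use the following form of [10, Proposition 5.1].

**Lemma 2.1.** *The point $\bar x$ is a $(\preceq_r,\phi)$-strict local (global) minimizer if and only if there is $c>0$ such that $H(\bar x,x)\ge c\,\phi(\|x-\bar x\|)$ for all $x\neq\bar x$ near $\bar x$ (in $\Omega$).*

*Proof.* If $F(x)+t\mathbb B\preceq_rF(\bar x)$, then $H(\bar x,x)\le t\operatorname{Lip}\theta$. Conversely, if $H(\bar x,x)\le t/\|e\|$, then $F(x)-te/\|e\|\preceq_rF(\bar x)$, and so $F(x)+t\mathbb B\preceq_rF(\bar x)$. □

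For $r=l$, the lemma and (1) give $S(F)\subseteq E(F)\subseteq W(F)$.

2.4. **Continuity assumptions.** We call $F$ *$K$-semicontinuous* if, for every $x\in\Omega$ and $\varepsilon>0$, we have $F(x)\preceq_lF(x')+\varepsilon e$ for all $x'$ near $x$. Every upper semicontinuous map has this property. By (1), it makes $h^l(F(\cdot),B)$ lower semicontinuous and $h^l(B,F(\cdot))$ upper semicontinuous for every compact $B$. In particular, $W(F)$ is then closed for $r=l$.

We call $F$ *Lipschitz* if $F(x)\subseteq F(x')+L\|x-x'\|\mathbb B$ on $\Omega$ for some $L$, and *$K$-Lipschitz* if this holds with $K$ added to the right-hand side. The function $H$ is Lipschitz on $\Omega\times\Omega$ if $F$ is Lipschitz. By (1), the same is true if $r=l$ and $F$ is $K$-Lipschitz.

## 3. Density of strict minimizers and Hölder stability

In this section, $r=l$. We allow errors both in the objective and in the feasible set.

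**Definition 3.1.** A $K$-semicontinuous map $G$ on a nonempty compact set $\Omega'\subseteq\Omega$ is an *$\varepsilon$-approximation* of $F$ if

(i) $F(x)\preceq_lG(x)+\varepsilon e$ for all $x\in\Omega'$;

(ii) for every $x\in\Omega$, there is $x'\in\Omega'$ with $G(x')\preceq_lF(x)+\varepsilon e$.

This covers uniform perturbations of size $O(\varepsilon)$ in the Hausdorff distance. For Lipschitz $F$, it also covers the finite problem obtained by replacing $\Omega$ and the values of $F$ by nets of mesh $O(\varepsilon)$.

We need a known consequence of Alexandrov's theorem, which says that a finite convex function has a second-order expansion almost everywhere [7].

**Lemma 3.1.** *Let $g:\Omega\to\mathbb R$ be lower semicontinuous and $d\ge1$. For almost every $P\in\mathcal P_d$, there are $\hat x\in\Omega$ and $c>0$ such that*
$$(g+P)(x)\ge(g+P)(\hat x)+c\|x-\hat x\|^2\quad\text{for all }x\in\Omega .$$

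*Proof.* By Fubini's theorem, it suffices to consider $P=-\langle v,\cdot\rangle$. The function $g^*(v):=\max_\Omega(\langle v,\cdot\rangle-g)$ is convex and Lipschitz. Hence, for almost every $v$, there is $M>0$ with
$$g^*(v+w)\le g^*(v)+\langle\hat x,w\rangle+\tfrac M2\|w\|^2\quad\text{for all }w,$$
where $\hat x=\nabla g^*(v)$. Every minimizer of $g-\langle v,\cdot\rangle$ is a subgradient of $g^*$ at $v$, and so equals $\hat x$. Now insert $w=(x-\hat x)/M$ into $g(x)\ge\langle v+w,x\rangle-g^*(v+w)$. □

**Theorem 3.1.** *Assume that $F$ is $K$-semicontinuous and $d\ge2$. For almost every $P\in\mathcal P_d$ and every $s>n+2$, there is $C>0$ such that the following hold for all $\varepsilon\ge0$.*

(a) *$S(F_P)$ is nonempty, and its closure is $W(F_P)$.*

(b) *$\operatorname{dist}(x,S(F_P))\le C\varepsilon^{1/s}$ for every $x\in W_\varepsilon(F_P)$.*

(c) *If $G$ is an $\varepsilon$-approximation of $F_P$, then $E(G)$ and $W(G)$ are nonempty, and both are within Hausdorff distance $C\varepsilon^{1/s}$ of $W(F_P)$.*

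*Proof.* Since $\Omega$ is bounded, it suffices to treat rational $s$, and hence one fixed $s$.

*Step 1: a gap function.* For each $j\ge0$, let $\rho_j=2^{-j}$ and choose a $\rho_j$-net $\mathcal N_j\subseteq\Omega$ with at most $C\rho_j^{-n}$ points. For $a\in\mathcal N_j$ and $z\in\Omega$, put
$$\Theta_{j,a,z}(P):=\inf_{\|x-a\|\ge2\rho_j}H_P(z,x)-\inf_{\|x-a\|\le\rho_j}H_P(z,x),\qquad \Theta_{j,a}:=\sup_{z\in\Omega}\Theta_{j,a,z},$$
where $x$ ranges over $\Omega$. Each $\Theta_{j,a,z}$ is either finite and continuous in $P$, or identically $+\infty$.

For rational $c$, the set $\{\Theta_{j,a}>c\}$ is the union of the open sets $\{\Theta_{j,a,z}>c\}$, and countably many of these cover it. Hence there is a countable set $Z\subseteq\Omega$, independent of $P$, such that
$$\Theta_{j,a}=\sup_{z\in Z}\Theta_{j,a,z}\quad\text{for all }j,a.$$

*Step 2: the gap is rarely small.* Let $q_a(x)=\|x-a\|^2$. For $\lambda>0$,
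$$\Theta_{j,a}(P+\lambda q_a)\ge\Theta_{j,a}(P)+3\rho_j^2\lambda .$$
So the Borel set $\{|\Theta_{j,a}|\le\rho_j^s\}$ meets each line parallel to $q_a$ in a set of diameter at most $C\rho_j^{s-2}$. Within a fixed ball of $\mathcal P_d$, the union of these sets over $a\in\mathcal N_j$ therefore has measure at most $C\rho_j^{s-2-n}$. This is summable in $j$. By the Borel–Cantelli lemma, for almost every $P$ there is $j_0$ such that
$$|\Theta_{j,a}(P)|>\rho_j^s\quad\text{for all }j\ge j_0,\ a\in\mathcal N_j.\tag{2}$$

Fix such a $P$. By Lemma 3.1, we may also assume that, for every $z\in Z$, the function $H_P(z,\cdot)$ has a minimizer $x_z$ with quadratic growth. Then (1) gives
$$H_P(x_z,x)\ge H_P(z,x)-H_P(z,x_z)\ge c_z\|x-x_z\|^2 .$$
Thus $x_z\in S(F_P)$.

*Step 3: proof of (a) and (b).* Let $j\ge j_0$, $2\varepsilon\le\rho_j^s$ and $\bar x\in W_{2\varepsilon}(F_P)$. Choose $a\in\mathcal N_j$ with $\|\bar x-a\|\le\rho_j$. Since $H_P(\bar x,\cdot)\ge-2\varepsilon$ and $H_P(\bar x,\bar x)=0$, we have
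$$\Theta_{j,a}(P)\ge\Theta_{j,a,\bar x}(P)\ge-2\varepsilon\ge-\rho_j^s .$$
By (2), it follows that $\Theta_{j,a}(P)>\rho_j^s$. Pick $z\in Z$ with $\Theta_{j,a,z}(P)>2\varepsilon$. Then
$$H_P(z,x)\le\min_\Omega H_P(z,\cdot)+2\varepsilon\ \Longrightarrow\ \|x-\bar x\|\le3\rho_j.\tag{3}$$
In particular, $\|x_z-\bar x\|\le3\rho_j$.

For $\varepsilon=0$, letting $j\to\infty$ proves (a). For small $\varepsilon>0$, the largest $j$ with $2\varepsilon\le\rho_j^s$ gives (b). The remaining values of $\varepsilon$ are covered by enlarging $C$.

*Step 4: proof of (c).* Definition 3.1 and (1) imply $W(G)\subseteq W_{2\varepsilon}(F_P)$. By (b), the sets $E(G)\subseteq W(G)$ lie within $C\varepsilon^{1/s}$ of $W(F_P)$.

The sets $\{x:G(x)\preceq_lG(y)\}$ are nonempty and compact. By Zorn's lemma, each of them contains a point of $E(G)$.

Now let $\bar x\in W(F_P)$, and take $j$ and $z$ as in Step 3. The function $\psi(x):=h^l(G(x),F_P(z))$ is lower semicontinuous, and $G(x)\preceq_lG(y)$ implies $\psi(x)\le\psi(y)$. Hence $\psi$ has a minimizer $x'\in E(G)$. By (i) and (ii) of Definition 3.1,
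$$H_P(z,x')\le\psi(x')+\varepsilon\le\min_\Omega H_P(z,\cdot)+2\varepsilon .$$
So (3) gives $\|x'-\bar x\|\le3\rho_j$, and we conclude as in Step 3. □

**Remark 3.1.** The same proof works for the smaller family $P(x)=\lambda\|x\|^2+\langle v,x\rangle$. The quadratic term does not serve to make the problem convex: $\lambda$ may be negative or arbitrarily small, and $F$ may be discontinuous.

## 4. Strictness of all weak minimizers

In this section, $r\in\{l,p\}$. For $\bar x\in\Omega$, consider the sublevel set
$$\Lambda_P(\bar x,\varepsilon):=\{x\in\Omega:F_P(x)\preceq_rF_P(\bar x)+\varepsilon e\}=\{x\in\Omega:H_P(\bar x,x)\le\varepsilon\}.$$
We first estimate how often a scalar function has several separated points at which it is nearly minimal.

**Lemma 4.1.** *Let $2\le k\le d$ and let $\mathcal B$ be a ball in $\mathcal P_d$. Given a continuous $g:\Omega\to\mathbb R$, a point $x_0\in\Omega$ and $\rho,\varepsilon>0$, consider those $P\in\mathcal B$ for which there are $x_1,\dots,x_k\in\Omega$ with*
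$$\|x_i-x_{i'}\|\ge\rho\quad(0\le i<i'\le k),\qquad (g+P)(x_i)\le\min_\Omega(g+P)+\varepsilon\quad(0\le i\le k).$$
*They form a set of measure at most $C\varepsilon^k\rho^{-k(k+1)/2}$, where $C$ does not depend on $g,x_0,\rho,\varepsilon$.*

*Proof.* By compactness, there are $c>0$ and a finite set $\Xi$ of unit vectors with the following property: given any $k(k+1)/2$ unit vectors, some $\xi\in\Xi$ satisfies $|\langle\xi,w\rangle|\ge3c$ for each of these vectors $w$. It therefore suffices to fix $\xi$ and to consider configurations in which the numbers $\langle\xi,x_i\rangle$ are $3\delta$-separated, where $\delta=c\rho$.

Put $I_j=\langle\xi,x_0\rangle+[j\delta,(j+1)\delta]$. After reordering, these numbers lie in intervals $I_{j_0},\dots,I_{j_k}$, where $m_i:=j_i-j_{i-1}\ge2$ and one of the $j_i$ is zero. Fix these indices.

For $a\in\mathbb R^k$, let $q_a(t)=a_1t+\dots+a_kt^k$. Write $P=P_0+q_a(\langle\xi,\cdot\rangle)$, with $P_0$ in a fixed complementary subspace. Fix $P_0$ and define
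$$V_i(a):=\min\{g(x)+P_0(x)+q_a(\langle\xi,x\rangle):x\in\Omega,\ \langle\xi,x\rangle\in I_{j_i}\},$$
$$\Psi:=(V_1-V_0,\dots,V_k-V_0).$$
The map $\Psi:\mathbb R^k\to\mathbb R^k$ is Lipschitz, and the parameters under consideration satisfy $\Psi(a)\in[-\varepsilon,\varepsilon]^k$.

The map $\Psi$ is injective. Indeed, if $\Psi(a)=\Psi(a')$, then $V_i(a)-V_i(a')$ is a number $\lambda$ independent of $i$. It lies between the minimum and the maximum of $q_{a-a'}$ on $I_{j_i}$. So $q_{a-a'}-\lambda$ vanishes in each of $k+1$ disjoint intervals, and $a=a'$.

Each $V_i$ is a minimum of affine functions. Where it is differentiable, its gradient is $(t_i,\dots,t_i^k)$ for some $t_i\in I_{j_i}$. By the Vandermonde formula, almost everywhere
$$|\det D\Psi|=\prod_{i<i'}|t_{i'}-t_i|\ge(\delta/2)^{k(k+1)/2}\prod_{i<i'}(j_{i'}-j_i).$$
Since $k\ge2$,
$$\prod_{i<i'}(j_{i'}-j_i)\ge m_1\cdots m_k\,(m_1+\dots+m_k)\ge(m_1\cdots m_k)^{1+1/k}.$$
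The area formula [7] now bounds the measure of $\Psi^{-1}([-\varepsilon,\varepsilon]^k)$ by
$$C\varepsilon^k\rho^{-k(k+1)/2}(m_1\cdots m_k)^{-1-1/k}.$$
Each tuple $(m_1,\dots,m_k)$ corresponds to at most $k+1$ choices of indices, and the sum over all tuples converges. Integration over the bounded set of relevant $P_0$ completes the proof. □

For $d\ge n+1$, put
$$s(n,d):=\min_{n<k\le d}\frac{k(k+1)}{2(k-n)},$$
where $k$ is an integer. The minimum is attained at $k=\min\{d,2n\}$. Thus $s(n,n+1)=(n+1)(n+2)/2$, and $s(n,d)=2n+1$ for $d\ge2n$.

**Theorem 4.1.** *Assume that $d\ge n+1$, and that $F$ is $K$-Lipschitz if $r=l$ and Lipschitz if $r=p$. For almost every $P\in\mathcal P_d$, the following hold.*

(a) *For every $\bar x\in W(F_P)$, at most $n$ points $x\ne\bar x$ satisfy $F_P(x)\preceq_rF_P(\bar x)$.*

(b) *Every local weak minimizer of $F_P$ is a $(\preceq_r,\phi)$-strict local minimizer for some admissible $\phi$, which may depend on the point.*

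(c) *For every $s>s(n,d)$, there is $C>0$ such that, for all $\bar x\in W(F_P)$ and $\varepsilon>0$, the set $\Lambda_P(\bar x,\varepsilon)$ is covered by $\min\{d,2n\}$ balls of radius $C\varepsilon^{1/s}$.*

*Proof.* Fix a ball $\mathcal B\subset\mathcal P_d$ and an integer $k$ with $n<k\le d$. Let $\mathcal E_k(\rho,\varepsilon)$ consist of those $P\in\mathcal B$ for which, at some $\bar x\in W(F_P)$, the set $\Lambda_P(\bar x,\varepsilon)$ cannot be covered by $k$ closed balls of radius $\rho$. We claim that, for $0<\varepsilon\le1$,
$$\operatorname{meas}\mathcal E_k(\rho,\varepsilon)\le C\varepsilon^{k-n}\rho^{-k(k+1)/2}.\tag{4}$$

Fix an $\varepsilon$-net of $\Omega$ with at most $C\varepsilon^{-n}$ points. Given $P$ and $\bar x$ as above, choose a net point $x_0$ within $\varepsilon$ of $\bar x$, and put $g=H(x_0,\cdot)$.

We have $H_P(\bar x,\cdot)\ge0\ge H_P(\bar x,\bar x)$, so $\bar x$ minimizes $H(\bar x,\cdot)+P$. Also $|g-H(\bar x,\cdot)|\le C\varepsilon$, and the functions $g+P$ are uniformly Lipschitz. Hence $g+P$ is within $C\varepsilon$ of its minimum at $x_0$ and on $\Lambda_P(\bar x,\varepsilon)$.

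Since $k$ balls do not suffice, we can choose $x_1,\dots,x_k\in\Lambda_P(\bar x,\varepsilon)$ successively, with $x_i$ at distance greater than $\rho$ from $x_0,\dots,x_{i-1}$. Applying Lemma 4.1 and summing over the net gives (4).

(a) Take $k=n+1$. If $\Lambda_P(\bar x,0)$ contains $n+2$ points, then $P\in\bigcap_{\varepsilon>0}\mathcal E_k(\rho,\varepsilon)$ for some rational $\rho>0$. This set is null by (4). Since $\bar x\in\Lambda_P(\bar x,0)$, assertion (a) follows.

(b) Apply (a) to the countably many nonempty sets $\Omega\cap B$, where $B$ is a closed ball with rational center and radius. For almost every $P$, each local weak minimizer $\bar x$ then has a number $\delta>0$ such that $H_P(\bar x,x)>0$ whenever $0<\|x-\bar x\|\le\delta$. Put $\phi(0)=0$ and
$$\phi(t):=\min\big\{1,\ \inf\{H_P(\bar x,x):x\in\Omega,\ t\le\|x-\bar x\|\le\delta\}\big\}\quad(t>0).$$
This function is admissible by compactness, and Lemma 2.1 applies.

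(c) Take $k=\min\{d,2n\}$ and a rational $s>s(n,d)$. By (4), the measures of the sets $\mathcal E_k(2^{-j},2^{-js})$ are summable. So almost every $P\in\mathcal B$ belongs to only finitely many of them. Given a small $\varepsilon$, use the largest $j$ with $\varepsilon\le2^{-js}$. The other values of $\varepsilon$ and $s$ follow because $\Omega$ is bounded. □

**Remark 4.1.** Assertion (c) gives growth of order $s$ on most spheres, uniformly over the solution set. Let $k=\min\{d,2n\}$, $0<\eta<1$ and $c=(\eta/(2kC))^s$. For $\bar x\in W(F_P)$ and $\rho>0$, apply (c) with $\varepsilon=c\rho^s$. It follows that
$$H_P(\bar x,x)>c\|x-\bar x\|^s$$
whenever $\|x-\bar x\|$ lies in $[0,\rho]$ outside a set of measure at most $\eta\rho$.

For semialgebraic data, the exceptional radii disappear near each minimizer, and no continuity is needed. We use standard facts on semialgebraic sets and their dimension [5].

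**Theorem 4.2.** *Assume that $Y=\mathbb R^m$, that $K$ and the graph of $F$ are semialgebraic, and that $d\ge n+1$. For all $P$ outside a semialgebraic subset of $\mathcal P_d$ of positive codimension, every local weak minimizer of $F_P$ is a $(\preceq_r,t^{n+1})$-strict local minimizer.*

*Proof.* For $1\le i\le n$ and $\sigma=\pm1$, put
$$\mu_P(z,t):=\inf\{H_P(z,x):x\in\Omega,\ \|x-z\|_\infty=\sigma(x_i-z_i)=t\}.$$
Suppose that $z$ is a local weak minimizer that is not strict of order $n+1$. Then $\liminf_{t\downarrow0}\mu_P(z,t)/t^{n+1}=0$ for some $(i,\sigma)$. A semialgebraic function of $t$ has a limit as $t\downarrow 0$, so $\mu_P(z,t)=o(t^{n+1})$.

Fix $(i,\sigma)$, and let $\Sigma$ be the semialgebraic set of all pairs $(z,P)$ with $\mu_P(z,t)=o(t^{n+1})$. Let $q$ be a polynomial in one variable with $\deg q\le n+1$ and $q(0)=0$. Adding $q(x_i)$ to $P$ adds $q(z_i+\sigma t)-q(z_i)$ to $\mu_P(z,t)$, and this is $o(t^{n+1})$ only if $q=0$.

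Hence, for each $z$, the fiber $\{P:(z,P)\in\Sigma\}$ meets every translate of an $(n+1)$-dimensional subspace at most once. Consequently,
$$\dim\Sigma\le n+\dim\mathcal P_d-(n+1)<\dim\mathcal P_d .$$
Project $\Sigma$ to $\mathcal P_d$ and take the union over $(i,\sigma)$. □

**Example 4.1.** In (i) and (ii), we write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$. Euclidean image spaces are ordered by the nonnegative orthant, with $e=(1,\dots,1)$. Thus $\theta$ is the largest coordinate.

(i) *Degree $n$ does not suffice in Theorem 4.1, nor in Theorem 4.2 for $r=l$.* On $[0,1]^2$, let
$$\kappa(a,b):=\max\{a(b-a),\,a-b\}\ge0.$$
Then $\kappa(a,c)\le\kappa(a,b)+\kappa(b,c)$. For $c\le a$, add the inequalities $\kappa(a,b)\ge a-b$ and $\kappa(b,c)\ge b-c$. For $a<c$, the cases $b\ge c$ and $a\le b\le c$ are immediate. If $b<a<c$, use $a(c-a)-b(c-b)=(a-b)(c-a-b)\le a-b$.

Let $\Omega=[-1,1]^{n-1}\times[0,1]$ and $Q(u,t)=-t/2+\sum_{j=2}^nu_{j-1}t^j$. For a large constant $L$, define
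$$f(\zeta,x):=\kappa(a,t)+Q(x)+L\langle w,u\rangle,\qquad\zeta=(a,w),$$
where $a\in[0,1]$ and $w$ is zero or a signed coordinate vector. Identify the set $Z$ of these $\zeta$ with a finite union of disjoint closed unit intervals in $\mathbb R$. Let $M$ be a Lipschitz constant of $f$ in $\zeta$, and put
$$F(x):=\{(f(\zeta,x)+M\zeta,\ f(\zeta,x)-M\zeta):\zeta\in Z\}\subset\mathbb R^2.$$
This map is Lipschitz and semialgebraic. In the definition of $h^l$, the inner minimum is attained by matching equal indices $\zeta$. So, for $r=l$,
$$H(\bar x,x)=\max_{\zeta\in Z}\,[f(\zeta,x)-f(\zeta,\bar x)]=\kappa(\bar t,t)+Q(x)-Q(\bar x)+L\|u-\bar u\|_\infty .$$

Let $P=\sum_{j=0}^nc_j(u)t^j\in\mathcal P_n$ be small. Brouwer's theorem gives $\bar u$ with $\bar u_{j-1}=-c_j(\bar u)$ for $2\le j\le n$. Put $\bar t=1/2-c_1(\bar u)$. If $L$ exceeds the Lipschitz constant of $Q+P$ in $u$, then
$$H_P(\bar x,(u,t))\ge H_P(\bar x,(\bar u,t))=\max\{0,(1+\bar t)(\bar t-t)\}.$$
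Thus $\bar x$ is a weak minimizer, but $F_P(\bar u,t)\preceq_lF_P(\bar x)$ for all $t\ge\bar t$.

For $r=p$, the same function $H$ arises from the single-valued Lipschitz map $x\mapsto f(\cdot,x)$ into the space of continuous functions on $Z$, ordered pointwise, with $e=1$.

(ii) *The order $n+1$ in Theorem 4.2 is optimal.* On $[-1,1]^n$, let $Q=t^{n+1}+\sum_{j=1}^{n-1}u_jt^j$. Let $F$ be single-valued, with components $Q$, $Q\pm u_j$ and $-t$. For small $P$, the implicit function theorem gives $\bar x$ near $0$ with
$$\partial_t^j(Q+P)(\bar x)=0\quad(1\le j\le n),\qquad \partial_t^{n+1}(Q+P)(\bar x)>0.$$
Writing $\Delta$ for increments from $\bar x$, we have
$$H_P(\bar x,x)=\max\{\|\Delta u\|_\infty+\Delta(Q+P),\ -\Delta t+\Delta P\}.$$
Near $\bar x$, both $Q+P$ and $P$ are $1/2$-Lipschitz in the maximum norm. So the first term is nonnegative if $\Delta t\ge0$ or $\|\Delta u\|_\infty\ge|\Delta t|$, and the second is nonnegative otherwise. Hence $\bar x$ is a local weak minimizer. However, $H_P(\bar x,(\bar u,t))=O((t-\bar t)^{n+1})$ as $t\downarrow\bar t$.

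(iii) *The function $\phi$ in Theorem 4.1(b) cannot be prescribed.* Let $\Omega=[0,1]$ and $d\ge2$. Take a compact nowhere dense set $D\subset\Omega$ of measure $9/10$, and a Lipschitz function $g$ with $g'=1$ almost everywhere on $D$ and $g'=-1$ off $D$. Put $F(x)=\{(g(x),-x)\}$. Let $P$ satisfy $|P'|\le1/2$ and Theorem 4.1(a), and write $\psi=g+P$. Then
$$W:=W(F_P)=\{z:\psi(x)\ge\psi(z)\text{ for all }x\ge z\}\subseteq D\cup\{1\}.$$

The function $\psi$ is nondecreasing on $W$ and maps $W$ onto the nondegenerate interval $[\min\psi,\psi(1)]$. So $H_P(a,b)=0$ for every bounded gap $]a,b[$ of $W$. By Theorem 4.1(a), no two such gaps share an endpoint. Therefore $W':=W\cap\,]\min W,1[$ has no isolated points. For each $j$, the left endpoints of gaps shorter than $1/j$ are then dense in $W'$.

Let $\phi$ be admissible. For $z$ near such an endpoint $a$, we have $0<b-z<1/j$ and $H_P(z,b)<\phi(b-z)/j$. By Baire's theorem, some $z\in W'$ has such a point $b$ for every $j$. This weak minimizer is not a $(\preceq_r,\phi)$-strict local minimizer.

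## 5. Sharpness of the exponents

In this section, $\Omega=[-1,1]^n$ carries the maximum norm, $Y=\mathbb R^{2n}$, $K=\mathbb R^{2n}_+$ and $e=(1,\dots,1)$. Our maps are single-valued, so the two order relations coincide. Put $v_1=(1,0,\dots,0)$ and
$$\mathcal U:=\{P\in\mathcal P_d:|\partial^\alpha P|\le1/n\text{ on }\Omega\text{ for all }\alpha\}.$$
This is a neighborhood of zero. Every $P\in\mathcal U$ and all its derivatives are $1$-Lipschitz.

For $\nu\ge1$, let $B_\nu$ be the cube with center $o_\nu=2^{-\nu}v_1$ and radius $2^{-\nu-3}$. The next lemma combines many finite scalar problems into one Lipschitz problem.

**Lemma 5.1.** *For each $\nu$, let $A_\nu\subset\mathbb R^n$ be nonempty and compact, and let $T_\nu\subset\mathbb R$ be finite, with $0\in T_\nu$ and $D_\nu:=A_\nu+T_\nu v_1\subseteq B_\nu$. Let $Q_\nu:A_\nu\times T_\nu\to\mathbb R$ satisfy $Q_\nu(a,0)=0$ and*
$$|\tau-\tau'|+|Q_\nu(a,\tau)-Q_\nu(a',\tau')|\le C\|(a+\tau v_1)-(a'+\tau'v_1)\|,\tag{5}$$
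*with $C$ independent of $\nu$. Then there is a Lipschitz map $f:\Omega\to\mathbb R^{2n}$ with the following properties for all $P\in\mathcal U$.*

(a) *$W(f_P)\subseteq D:=\{0\}\cup\bigcup_\nu D_\nu$.*

(b) *If $z=a+\bar\tau v_1\in D_\nu$, then $H_P(z,\cdot)$ attains its minimum over $\Omega$ on $a+T_\nu v_1$, where*
$$H_P(z,a+\tau v_1)=Q_\nu(a,\tau)+P(a+\tau v_1)-Q_\nu(a,\bar\tau)-P(z).$$

*Proof.* On the compact set $D$, define $\pi(a+\tau v_1)=a$ and $Q(a+\tau v_1)=Q_\nu(a,\tau)$, with $\pi(0)=0$ and $Q(0)=0$. The distance from a point of $B_\nu$ to the origin, or to a point of a later cube, lies between $2^{-\nu-2}$ and $2^{1-\nu}$. Together with (5), this shows that $\pi$ and $Q$ are well defined and Lipschitz. Extend them to Lipschitz maps on $\Omega$.

For $z,x\in D$, there is $x'\in D$ with $\pi(x')=\pi(z)$ and $\|x-x'\|\le8\|\pi(x)-\pi(z)\|$. Indeed, take $x'=x-\pi(x)+\pi(z)$ if both points lie in the same $D_\nu$, and $x'=z$ otherwise.

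Let $f$ have the $2n$ components
$$Q\pm L\pi_i+L'\operatorname{dist}(\cdot,D),$$
where $L=8(\operatorname{Lip}Q+1)$ and $L'>L\operatorname{Lip}\pi+\operatorname{Lip}Q+1$. Moving a point outside $D$ to a nearest point of $D$ strictly decreases every component of $f_P$. This proves (a) and reduces (b) to minimization over $D$. For $z,x\in D$,
$$H_P(z,x)=L\|\pi(x)-\pi(z)\|+(Q+P)(x)-(Q+P)(z)\ge H_P(z,x'),$$
which proves (b). □

**Theorem 5.1.**

(a) *If $d=1$, there is a Lipschitz map $f$ such that, for every $P\in\mathcal U$, the set $S(f_P)$ is not dense in $W(f_P)$.*

(b) *If $d\ge2$ and $2\le s<n+2$, there are a Lipschitz map $f$ and positive numbers $\varepsilon_\nu\to0$ with the following property. For almost every $P\in\mathcal U$ and all large $\nu$, some $x_\nu\in W_{\varepsilon_\nu}(f_P)$ satisfies*
$$\operatorname{dist}(x_\nu,W(f_P))\ge\tfrac12\varepsilon_\nu^{1/s}.$$

*Proof.* Let $0<\rho=\rho_\nu\le2^{-\nu-5}$. Choose a $4\rho$-separated set of $N_\nu\ge(2^{-\nu-5}/\rho)^n$ centers $c$ within distance $2^{-\nu-4}$ of $o_\nu$. Let $A_\nu$ be the union of the segments $J_c=c+[-\rho/4,\rho/4]v_1$. Put $T_\nu=\{-\rho,0,\rho\}$ and
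$$Q_\nu(c+uv_1,\tau):=8u\tau/\rho+\gamma_c\tau^2,$$
where the numbers $\gamma_c\in[-2,2]$ will be chosen below. Distinct segments of $D_\nu$ are at distance at least $\rho/2$, and $|Q_\nu|\le4\rho$. So (5) holds, and Lemma 5.1 provides $f$.

Let $P\in\mathcal U$ and $a=c+uv_1\in J_c$. Then $H_P(a,a\pm\rho v_1)=\beta(u)\pm\alpha(u)$, where
$$\alpha(u)=8u+\tfrac12\big(P(a+\rho v_1)-P(a-\rho v_1)\big),$$
$$\beta(u)=\gamma_c\rho^2+\tfrac12\big(P(a+\rho v_1)+P(a-\rho v_1)\big)-P(a).$$
We have $\alpha'\ge7$, $|\alpha(0)|\le\rho$ and $|\beta'|\le2$. Hence $\alpha$ has a unique zero $u^*$ in $[-\rho/4,\rho/4]$, which does not depend on $\gamma_c$. Moreover,
$$\min_\Omega H_P(a,\cdot)=\min\{0,\beta(u)-|\alpha(u)|\},\qquad \beta(u)-|\alpha(u)|\le\beta(u^*)-5|u-u^*|.\tag{6}$$
Put $x^*=c+u^*v_1$.

(a) Take all $\gamma_c=0$. For affine $P$, we have $\beta=0$. By (6) and Lemma 5.1(a), $x^*$ is an isolated point of $W(f_P)$. It does not belong to $S(f_P)$, because $H_P(x^*,x^*+\rho v_1)=0$.

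(b) Suppose that
$$-\rho^s\le\beta(u^*)<0.\tag{7}$$
Then (6) shows that $x^*\in W_{\rho^s}(f_P)$ and that $J_c$ contains no weak minimizer. Hence $\operatorname{dist}(x^*,W(f_P))\ge\rho/2$.

We can write $\beta(u^*)=\rho^2(\gamma_c+b_c(P))$, where $b_c$ is continuous, independent of $\gamma_c$, and bounded by $1/2$ in absolute value. Choose all the $\gamma_c$ independently and uniformly in $[-2,2]$. For fixed $P$, condition (7) holds at each center with probability $\rho^{s-2}/4$.

Since $s<n+2$, we can take $\rho_\nu$ so small that $N_\nu\rho_\nu^{s-2}/4\ge\nu$. The probability that (7) fails at all centers in $B_\nu$ is then at most $\exp(-\nu)$. By the Borel–Cantelli lemma and Fubini's theorem, some choice of the $\gamma_c$ works for almost every $P\in\mathcal U$ and all large $\nu$. Put $\varepsilon_\nu=\rho_\nu^s$. □

Since $s<n+2$ is arbitrary, Theorem 3.1(b) fails in general for every exponent below $n+2$. So does Theorem 3.1(c). Indeed, subtracting $\varepsilon_\nu e$ from the single value $f_P(x_\nu)$ gives an $\varepsilon_\nu$-approximation for which $x_\nu$ is a weak minimizer.

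**Theorem 5.2.** *Let $d\ge n+1$ and $1<s<s(n,d)$. There are a Lipschitz map $f$, positive numbers $\rho_\nu\to0$ and integers $M_\nu\to\infty$ with the following property. For every $P\in\mathcal U$ and all large $\nu$, there is $x_\nu\in W(f_P)$ such that $\Lambda_P(x_\nu,\rho_\nu^s)$ contains $M_\nu$ points at mutual distances at least $\rho_\nu$.*

*Proof.* We let the digits of a point encode the Taylor coefficients of $P$ at that point.

*Step 1: allocation of digits.* Write $t_+=\max\{t,0\}$, and choose $\sigma$ with $s<\sigma<s(n,d)$. Then
$$\sum_{j=1}^d(\sigma-j)_+=\max_{0\le k\le d}\Big(k\sigma-\frac{k(k+1)}2\Big)<n\sigma .$$
Take a large integer $b\ge4$, and put $m=\lceil\sigma b\rceil$ and $\ell_j=(m-j(b-1))_+$. Then
$$m>sb,\qquad \ell_j\le m-3,\qquad \sum_{j=1}^d\ell_j\le n(m-3).$$

Let $I=\{2,\dots,m-1\}\setminus\{b\}$. Call a pair $(\mu,i)\in\{1,\dots,n\}\times I$ a *slot* with *place* $i$. List the slots lexicographically. Assign the first $\ell_1$ of them to $j=1$, the next $\ell_2$ to $j=2$, and so on. This is the wrap-around rule of [16]. Since $\ell_j\le|I|$, the slots assigned to $j$ have distinct places. Number them by increasing place. The $q$-th of them then has place at least $q+1$.

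*Step 2: the data.* Put $N=2^{\nu+1}$, $R=4N$, $w=2/N=8/R$ and $\rho_\nu=R^{-b}$. Define
$$A_\nu:=\Big\{o_\nu+\sum_{i\in I}\omega_iR^{-i}:\omega_i\in\{-N,\dots,N\}^n\Big\},\qquad T_\nu:=\{-N,\dots,N\}R^{-b}.$$
Thus $\tau\in T_\nu$ supplies the digit in place $b$, and $|\tau|\le R^{1-b}$. We have
$$N\sum_{i'\ge i}R^{-i'}\le\tfrac13R^{1-i},\tag{8}$$
so $D_\nu\subseteq B_\nu$.

The digit in the slot $(\mu,i)$ is the $\mu$-th coordinate of $\omega_i$. Let $\omega(j,q)$ be the digit of $a$ in the $q$-th slot assigned to $j$, and put
$$\Gamma_j(a):=\sum_{q=1}^{\ell_j}\omega(j,q)w^q,\qquad Q_\nu(a,\tau):=\sum_{j=1}^d\Gamma_j(a)\tau^j .$$
Note that $|\Gamma_j|\le4$.

To check (5), suppose that the digits of $x=a+\tau v_1$ and $x'=a'+\tau'v_1$ first differ in place $i$. By (8), $\|x-x'\|\ge R^{-i}/3$; in particular, digits are unique. Considering separately the cases $i<b$, $i=b$ and $i>b$, we also get $|\tau-\tau'|\le3\|x-x'\|$.

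At most $m-i$ slots assigned to $j$ have place at least $i$. So, if $\ell_j>0$, the first $q$ digits of $\Gamma_j(a)$ and $\Gamma_j(a')$ agree, for some $q\le m$ with $q\ge i-j(b-1)$. Therefore
$$|\Gamma_j(a)-\Gamma_j(a')|\,|\tau|^j\le8w^qR^{-j(b-1)}\le8^{m+1}R^{-i}.$$
Since $m$ does not depend on $\nu$, this proves (5). Let $f$ be given by Lemma 5.1.

*Step 3: cancellation of $P$.* Let $P\in\mathcal U$ and $c_j=\partial_1^jP/j!$. Choose the digits of a point $a\in A_\nu$ in order of increasing place, putting zero in unassigned slots. On reaching the place of the $q$-th slot of $j$, let $\tilde a$ be the point determined by the earlier places. Choose $\omega(j,q)$ so that
$$\Big|c_j(\tilde a)+\sum_{q'\le q}\omega(j,q')w^{q'}\Big|\le w^q .$$

This is possible for $q=1$, because $|c_j|\le1\le Nw$. By (8), the digits in the current and later places move $\tilde a$ by at most $R^{-q}\le w^q$. So the same expression stays bounded by $2w^q=Nw^{q+1}$ at all later points, and the next choice is possible as well.

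At the end, $|c_j(a)+\Gamma_j(a)|\le2w^{\ell_j}$, and this also holds when $\ell_j=0$. Since $\ell_j+j(b-1)\ge m$, Taylor's formula gives
$$|Q_\nu(a,\tau)+P(a+\tau v_1)-P(a)|\le2d\,8^mR^{-m}\quad(\tau\in T_\nu).$$
For large $\nu$, the right-hand side is at most $\rho_\nu^s/2$, because $m>sb$.

Let $\bar\tau$ minimize $Q_\nu(a,\tau)+P(a+\tau v_1)$ over $T_\nu$, and put $x_\nu=a+\bar\tau v_1$. By Lemma 5.1, $x_\nu$ is a weak minimizer, and $\Lambda_P(x_\nu,\rho_\nu^s)$ contains the $2N+1$ points of $a+T_\nu v_1$. □

For $0<s'<s$, we have $(\rho_\nu^s)^{1/s'}=o(\rho_\nu)$. Hence Theorem 4.1(c) fails in general for every exponent below $s(n,d)$, even if an arbitrary fixed number of balls is allowed.

## 6. Conclusions

We determined the least degrees for which generic perturbations $F+Pe$ on compact subsets of $\mathbb R^n$ make strict solutions represent the solution set. For $K$-semicontinuous maps and the order $\preceq_l$, degree two makes the strict minimizers of order two dense and gives Hölder stability, with critical exponent $1/(n+2)$. For Lipschitz maps and both orders, degree $n+1$ makes every local weak minimizer strict, and $s(n,d)$ is the critical exponent for the sublevel sets.

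The endpoint cases $s=n+2$ and $s=s(n,d)$ are not decided here. The proof of Theorem 3.1 uses the triangle inequality (1), so it does not apply to $\preceq_p$. It would also be useful to know whether vector-valued polynomial perturbations allow lower degrees.
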